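# KEEPING THE RECORD: A MEMORY–SAMPLE LAW FOR SCORED SELF-TRAINING

Claude

*Autonomous unpublished manuscript*

## Abstract

A model trained on its own outputs loses directions, and a score that selects those outputs can resist only the losses it can see. We determine how much such a score must remember in the Gaussian self-training loop. Each of $N\le e^d$ developers holds a centered Gaussian model in dimension $d$, whose covariance is a moving average with a window of $M$ admitted responses. Each round admits $b$ of a developer's $Kb$ candidates, with $K\ge2$ fixed. The evaluator keeps $L\ge1$ responses and $Ld$ bits per developer. Up to constants, the window needed to hold every covariance within a fixed factor of its initial value is

$$M\asymp\frac{d^2}{\sqrt{\min\{L+b,\;d\}}}.$$

Below this threshold every rule fails within $O(1+M^2/(bd))$ expected rounds, even if the record is pooled across developers and maintained with full knowledge of their models. Above it, an explicit overlap score succeeds for $e^{\Omega(d)}$ rounds using private records alone. In this model, therefore, a larger record improves the threshold polynomially, while sharing the record improves it by at most a constant. If a rule sees only the last $w$ rounds, with $wb\ll d\ll M\ll d^2/\sqrt{wb}$, we prove more: the smallest variance in the population decays exponentially.

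## 1 Introduction

A self-training loop samples candidates from a model, scores them, and trains the model on the winners. Without a score, sampling noise narrows the model until it collapses (Shumailov et al., 2024; Alemohammad et al., 2024). MOSAIC (Anonymous, 2027) proposes to preserve diversity by paying each response for the coverage it adds to a record of earlier responses. In its adaptation experiment, uniform selection ends with 15 effective modes and a private reference rebuilt each round ends with 22. A private record that is kept reaches 32, and a shared one reaches 31.

MOSAIC's theory does not account for this ordering. Its persistent-reference proposition assumes that developers can always produce a fresh direction. Once they train on what was admitted, that ability is the very thing at risk. How large a record does a score need to preserve it, and can a better score or a shared record make up for a small one?

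We answer both questions for Gaussian learners. Take one admission per round and $d$ feature directions. With a record of constant size, the best possible score needs a training window of order $d^2$. With $\sqrt d$ stored responses it needs $d^{7/4}$. With $d$ responses it needs $d^{3/2}$, and further storage gains only a constant.

The exponents come from comparing two rates. Over one training window, sampling noise spreads the spectrum at rate $d/M$. A record of $L\le d$ responses gives a noisy picture of which directions are overrepresented, and selecting against that picture restores the spectrum at rate $\sqrt L/d$. The rates balance at $M=d^2/\sqrt L$. The main work is to show that no other use of the record does better.

**Contributions.** All results concern the Gaussian loop of Section 2.

1. **Lower bound.** Below the threshold, no selection rule and no policy for maintaining the record keeps all the models near their initial covariance (Theorem 1).
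2. **Mechanism.** Above the threshold, a noisy overlap score against each developer's own record does so for exponentially many rounds (Theorem 2).
3. **Collapse.** Under a short, expiring reference, the smallest variance in the population decays exponentially after polynomially many rounds (Theorem 3).

## 2 The Loop: What a Score Controls and What It Remembers

### 2.1 The Learner

Fix an integer $K\ge2$. There are $N\le e^d$ developers, and we identify a response with its feature vector in $\mathbb R^d$. Developer $a$ holds the model $\mathcal N(0,\Sigma^a_t)$, with $\Sigma_0^a=I$. In round $t$ it draws $n=Kb$ independent candidates $x_1,\dots,x_n$. A set $S$ of $b$ of them is admitted, and the developer updates

$$\Sigma^a_{t+1}=\Big(1-\frac bM\Big)\Sigma^a_t+\frac1M\sum_{i\in S}x_ix_i^\top,\qquad 1\le b\le M. \tag{1}$$

We call $M$ the *training window*. The case $b=1$ is a continual learner, and $b=M$ is a full maximum-likelihood refit. The evaluator influences $S$ and nothing else.

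### 2.2 The Record

**Definition 1 (Rule with a record of size $L$).** *The record is an ordered list of at most $NL$ earlier candidates, stored exactly, together with $NLd$ bits. The admitted sets in round $t$ are measurable functions of $t$, the record, all developers' current candidates, and a read-only random tape independent of the sampling. After the round, current candidates may be added to the list, entries may be evicted or reordered, and the bits may be rewritten. These updates may depend on the whole history, including the true covariances.*

The definition covers any score computed from the record and the current round, with developers submitting their best-scoring candidates. Examples are standalone scores, reset references, MOSAIC with a bounded record and any eviction policy, and a reward model of $NLd$ bits retrained every round. It does not cover a developer who ignores the score and selects using private knowledge of its own model.

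A rule is *private* if each developer is scored using only its own candidates, at most $L$ of which are stored.

### 2.3 Retention

Fix $\kappa>1$. A covariance is *in the band* if $\kappa^{-1}I\preceq\Sigma\preceq\kappa I$. The *retention time* $\tau$ is the first round at which some developer's covariance is outside the band. Put

$$M^\star:=\frac{d^2}{\sqrt{\min\{L+b,\;d\}}}. \tag{2}$$

## 3 A Small Record Fails Under Every Score

**Theorem 1 (Memory–sample lower bound).** *There are $c,C>0$, depending only on $K$ and $\kappa$, such that if $M\le cM^\star$, then every rule with a record of size $L\ge0$ has*

$$\mathbb E\,\tau\le C\Big(1+\frac{M^2}{bd}\Big)$$

*(proof in Section B).*

Sampling noise accumulates to the width of the band in about $M^2/(bd)$ rounds. To stay in the band, a rule must cancel that noise, so its corrections must be correlated with it. A small record should limit the correlation. The obstacle is that a correction also depends on the current model, which has order $d^2$ parameters and carries the history of the noise.

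The obstacle disappears when we track the inverse covariance. Split each candidate into a small isotropic Gaussian and a remainder. The expected first-order correction to $\Sigma^{-1}$ is then an average of matrices that depend only on the record and the remainders. Those carry $O((L+b)d)$ nats per developer, which is too little to align with the noise.

## 4 A Private Record Attains the Bound

Given $h$ of a developer's responses $y_1,\dots,y_h$ and a constant $\theta>0$, define the *overlap score*

$$s(x)=\frac{\theta\sqrt h}{d}\Big(|x|^2-\frac1h\sum_{i=1}^h\langle x,y_i\rangle^2\Big)+\epsilon,\qquad \epsilon\sim\mathcal N(0,\tfrac12), \tag{3}$$

with fresh noise for every candidate. The bracket is the formal first-order expansion of MOSAIC's residual $x^\top(I+\alpha\sum_i y_iy_i^\top)^{-1}x$, evaluated at $\alpha=1/h$.

The rule takes $h=\min\{d,\max\{L,\lfloor b/2\rfloor\}\}$ and runs separately for each developer.

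1. Split each round into $b$ *slots* of $K$ candidates. Each slot admits one.
2. An *epoch* is the least number of consecutive rounds containing at least $2h$ slots. Split it into consecutive *blocks* of at least $2h$ and fewer than $4h$ slots.
3. The first $h$ slots of a block admit their first candidate. These responses are the block's reference $y_1,\dots,y_h$.
4. The next $h$ slots admit whichever of their first two candidates has the higher score (3). Any remaining slots admit their first candidate.

If $b\ge2h$, an epoch is one round and nothing is stored. Otherwise an epoch is one block and $h\le L$ responses are stored.

**Theorem 2 (Retention under the overlap score).** *There are $\theta,C>0$, depending only on $\kappa$, such that if $L\ge1$ and $M\ge CM^\star$, then this private rule satisfies*

$$\Pr(\tau\le t)\le4te^{-d}\qquad\text{for all }t.$$

*The same holds for a variant that stores no exact responses and $O(Ld)$ bits per developer (proof in Section C).*

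The two theorems give the law. Up to constants, the number of directions that can be retained for exponentially many rounds is

$$d\asymp\min\big\{M^{1/2}(L+b)^{1/4},\;M^{2/3}\big\}.$$

For $b=1$ and a record of $m$ bits per developer, with $Cd\le m\le d^2$, the threshold reads $M^2m\asymp d^5$.

Theorem 1 allows all $N$ records to be pooled, and Theorem 2 never pools them. At equal storage per developer, sharing therefore moves the threshold by at most a constant independent of $N$.

## 5 Expiring References: Exponential Collapse

Theorem 1 shows that some model leaves the band, in one direction or the other. For references that expire we can say what happens afterwards.

A rule has *lifetime $w$* if its admissions in round $t$ depend only on $t$, the random tape, and all developers' candidates from rounds $t-w+1,\dots,t$. Standalone scores and reset references have lifetime one. A record cleared every $w$ rounds has lifetime $w$, whatever it stores in between.

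**Theorem 3 (Collapse under an expiring reference).** *There are $c,C>0$, depending only on $K$, such that if $wb\le cd$ and $d/c\le M\le cd^2/\sqrt{wb}$, then every rule of lifetime $w$ satisfies, for all $T\ge1$,*

$$\Pr\Big(\min_a\lambda_{\min}(\Sigma_T^a)>e^{-cTbd/M^2}\Big)\le\frac{d^{\,C}}{T}$$

*(proof in Section D).*

The proof counts volume. Once the candidates are fixed, the admissions are fixed too, so the loop can be run backwards. Comparing the two directions of time shows that the inverse covariances spread over exponentially growing volume. Some inverse covariance must then be exponentially large.

## 6 Related Work

**Collapse and curation.** Collapse of the uncurated Gaussian loop is due to Shumailov et al. (2024) and Alemohammad et al. (2024), and Suresh et al. (2024) give explicit one-dimensional rates. Real or accumulated data can prevent it (Bertrand et al., 2024; Gerstgrasser et al., 2024; Turgeman & Tirer, 2026). Those remedies change the learner's data supply, which we hold fixed. The closest results analyze particular forms of selection: a fixed reward (Ferbach et al., 2024), a verifier (Yi et al., 2025), a biased selector (Qiao et al., 2026), or several rewards (Falahati et al., 2026). We optimize over all rules at a given memory, and we know of no earlier tradeoff of this kind for self-training.

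**Covariance adaptation.** Update (1) is a centered form of the update in the cross-entropy method and in CMA-ES. The default per-sample covariance learning rate of CMA-ES has order $d^{-2}$ (Hansen, 2016), which agrees with the small-record end of (2). Beh et al. (2025) study the sample size needed for covariance estimation in cross-entropy schemes.

**Techniques.** Memory–sample tradeoffs are known for learning a fixed target (Raz, 2016; Dagan & Shamir, 2018). Here the target moves in response to the rule. Lemma 2 adapts the information bound on selection bias of Russo & Zou (2016). Section D borrows from entropy limits on feedback control (Touchette & Lloyd, 2000) and from the time-reversal identities of Sagawa & Ueda (2010). The finite-bit variant uses subtractive dither (Schuchman, 1964).

## 7 Conclusion

In the Gaussian loop, the diversity a score can preserve is set by the training window and the size of the record, through (2). This gives a setting in which MOSAIC's observation, that keeping a record matters and sharing it does not, holds up to constants for the best possible rule. We have not matched the constants or treated non-Gaussian learners, and we have not shown that the log-determinant payment itself attains the bound.

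# Appendices

## A Notation and One-Round Estimates

We write $\|\cdot\|$ for the operator norm, $\|\cdot\|_F$ for the Frobenius norm, $\langle\cdot,\cdot\rangle$ for the trace inner product, and $|B|=(B^2)^{1/2}$ for symmetric $B$. The history before round $t$ is $\mathcal F_t$. Unless stated otherwise, constants depend only on $K$ and $\kappa$. We drop developer and round indices when possible.

Write $x_i=\Sigma_t^{1/2}z_i$ with independent standard Gaussian vectors $z_i$, and set

$$\eta=\frac bM,\qquad\beta=\frac{bd}{M^2},\qquad Y_i=z_iz_i^\top-I,\qquad A=\sum_{i\le n}z_iz_i^\top,$$

$$\xi=\frac1M\sum_{i\le n}Y_i,\qquad U=\frac1M\sum_{i\in S}Y_i,\qquad W=I+U.$$

Then $\Sigma_{t+1}=\Sigma_t^{1/2}W\Sigma_t^{1/2}$ and $W\succeq(1-\eta)I$. The noise $\xi$ does not depend on the rule.

For symmetric $B$, diagonalization gives

$$\mathbb E\langle B,Y_i\rangle^2=2\|B\|_F^2,\qquad \mathbb E\,e^{\langle B,Y_i\rangle}\le e^{2\|B\|_F^2}\quad\text{if }\|B\|\le\tfrac14. \tag{4}$$

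Also $\mathbb EY_i^2=(d+1)I$, and $\|Y_i\|_F^2=|z_i|^4-2|z_i|^2+d$ has mean $d(d+1)$ and standard deviation $O(d^{3/2})$. In particular $\mathbb E\|\xi\|_F^2\le2K\beta d$. We repeatedly remove the dependence on $S$ through $|\sum_{i\in S}\zeta_i|\le\sum_{i\le n}|\zeta_i|$.

**Lemma 1 (One round under arbitrary selection).** *Let $S$ depend arbitrarily on the candidates.*

*(a) For fixed $\Theta$ in the band, $\langle\Theta^{1/2}U\Theta^{1/2},\xi\rangle\ge\beta d/\kappa-e$, where $e\ge0$ and $\mathbb Ee\le C\beta d\,(d^{-1/2}+\sqrt n/d)$.*

*Suppose now that $b\le d$ and $2d\le M$.*

*(b) In every fixed moment, $(\|A\|-d)_+=O(\sqrt{bd})$, $\|U\|+\|\xi\|=O(d/M)$, and $\operatorname{tr}U^2=O(\beta d)$. Moreover $\mathbb E|U|^j\preceq C\beta(d/M)^{j-2}I$ for $j=2,3$.*

*(c) $\|\mathbb E[U^2W^{-1}]-\beta I\|_F\le C\beta\sqrt d\,(d^{-1/2}+b/d+d/M)$.*

*Proof.* (a) The inner product is $M^{-2}\sum_{i\in S}\sum_{j\le n}\langle\Theta^{1/2}Y_i\Theta^{1/2},Y_j\rangle$. In an eigenbasis of $\Theta$, the term $j=i$ is seen to be at least $\|Y_i\|_F^2/\kappa$. By (4), the sum over $j\ne i$ has root mean square $O(d\sqrt n)$. Replace $\|Y_i\|_F^2$ by its mean and sum the absolute errors over $i\le n$.

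(b) The first claim follows from the Gaussian bound $\Pr(\|A\|^{1/2}>\sqrt d+\sqrt n+u)\le e^{-u^2/2}$. Next, $|U|\preceq(A+bI)/M$ and $\|\xi\|\le(\|A\|+n)/M$. Hence

$$|U|^j\preceq M^{-j}(\|A\|+b)^{j-1}(A+bI).$$

The right side has trace $O(bd^j/M^j)$ in every fixed moment. Its expectation is a multiple of $I$ by rotation invariance.

(c) The matrix $U^2W^{-1}-U^2=-U^3W^{-1}$ lies between $\pm2|U|^3$, which gives the term $d/M$ by (b). To treat $\mathbb EU^2$, test it against a symmetric $B$ with $\|B\|_F=1$. For $i\ne j$, (4) gives $\mathbb E[\operatorname{tr}(BY_iY_j)^2]\le2(d+1)$. For $i=j$,

$$\operatorname{tr}\big(B(Y_i^2-(d+1)I)\big)=(|z_i|^2-2-d)\,z_i^\top Bz_i+d\langle B,Y_i\rangle$$

has root mean square $O(d)$. Summing gives $\|\mathbb EU^2-\beta I\|_F\le C(bd+b^2\sqrt d)/M^2$. □

## B Proof of the Lower Bound

Condition on the random tape. We show that from any starting round, any covariances in the band, and any record,

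$$p:=\Pr(\tau\le T)\ge p_0\qquad\text{for a fixed }T\le C(1+1/\beta). \tag{5}$$

Here time is counted from the start, and $p_0>0$ depends only on $K$ and $\kappa$. Applying (5) to successive intervals gives $\mathbb E\tau\le T/p_0$, which is Theorem 1.

### B.1 Short Training Windows

Suppose $M\le c_1d^{3/2}$ for a small constant $c_1$, and follow one developer. On $\{\tau>T\}$ we have $W_t\preceq\kappa^2I$ for $t<T$, so $\log\det W_t\le\operatorname{tr}U_t-\|U_t\|_F^2/(2\kappa^4)$. Also $\sum_{t<T}\log\det W_t\ge-2d\log\kappa$. Therefore

$$\sum_{t<T}\|U_t\|_F^2\le4\kappa^4d\log\kappa+2\kappa^4\sum_{t<T}|\operatorname{tr}U_t|.$$

Put $\lambda=1/(8K\kappa)$ and $T=\lceil4\kappa^5\log\kappa/(\lambda\beta)\rceil$. Use $\|U\|_F^2\ge2\lambda\langle U,\xi\rangle-\lambda^2\|\xi\|_F^2$ and Lemma 1(a) with $\Theta=I$. On $\{\tau>T\}$ this gives

$$\frac{\lambda\beta dT}{\kappa}\le\sum_{t<T}\big(2\kappa^4|\operatorname{tr}U_t|+2\lambda e_t+\lambda^2\|\xi_t\|_F^2\big).$$

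We have $\mathbb E|\operatorname{tr}U_t|\le n\sqrt{2d}/M$ and $n\le Kd^{3/2}$. By Markov's inequality,

$$\Pr(\tau>T)\le CM/d^{3/2}+Cd^{-1/4}+\tfrac14.$$

Since $M\ge1$, a small $c_1$ forces $d$ to be large. Fix $c_1$ so that the right side is at most $1/2$.

### B.2 The Record Cannot Track the Noise

Now suppose $c_1d^{3/2}<M\le cM^\star$. Fix $Q\ge1$ with $e^{-Q}\le1/(2048\kappa^4KQ)$, and put $T=\lceil Q/\beta\rceil$. Below, $o(1)$ denotes a quantity that tends to zero uniformly as $c\to0$, with $K,\kappa,c_1,Q$ fixed.

For $c<c_1$ the assumptions give $L+b\le(c/c_1)^2d$. Thus $1/d$, $(L+b)/d$, $d/M$ and $\beta$ are all $o(1)$, and $Q\le\beta T\le2Q$. Define

$$\Theta_t^a=(\Sigma_t^a)^{-1},\qquad G^a_t=\sum_{s<t}\xi^a_s,\qquad D^a_t=\mathbb E\big[(\Theta_t^a)^{1/2}U^a_t(\Theta_t^a)^{1/2}\,\big|\,\mathcal F_t\big].$$

**Lemma 2 (Correlation with the accumulated noise).** *For every $t<T$,*

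$$\mathbb E\Big[\mathbf 1_{t<\tau}\sum_a\langle D_t^a,G_t^a\rangle\Big]\ge-o(1)\,N\beta d.$$

*Proof. Step 1 (removing the model).* Put $\sigma^2=1/(2\kappa)$. On $\{t<\tau\}$, write each candidate of round $t$ as $x=y+\sigma g$, with independent $y\sim\mathcal N(0,\Sigma-\sigma^2I)$ and $g\sim\mathcal N(0,I)$. Given $x$, the vector $g$ has mean $\sigma\Theta x$ and covariance $I-\sigma^2\Theta$. Hence

$$\mathbb E[gg^\top-I\mid x]=\sigma^2(\Theta xx^\top\Theta-\Theta)=\sigma^2\,\Theta^{1/2}Y\Theta^{1/2}.$$

Let $\mathbf y$ and $\mathbf g$ collect these vectors over all $Nn$ candidates, and let $R_t$ be the record. Define

$$F^a(R,\mathbf y)=\frac1{\sqrt2\,n}\,\mathbb E_{\mathbf g}\sum_{i\in S^a(R,\,\mathbf y+\sigma\mathbf g)}(g_ig_i^\top-I).$$

This function does not involve the covariances. Testing against matrices of unit Frobenius norm and using (4) shows $\|F^a\|_F\le1$. The admissions depend only on the record and the candidates, so

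$$D_t^a=\frac{\sqrt2\,n}{M\sigma^2}\,\mathbb E[F^a(R_t,\mathbf y)\mid\mathcal F_t]. \tag{6}$$

*Step 2 (types of record).* Put $J=(L+b)d$. The *type* of a record is its bit string together with the ordered list of indices of its stored candidates. An index refers either to the initial record or to one of the at most $NnT$ candidates drawn since. As $N\le e^d$ and $nT$ is polynomial in $d$, there are at most $e^{CNJ}$ types.

For a type $\omega$, let $I_\omega$ be its set of newly drawn candidates. The record $R_\omega$ it describes is a function of those candidates alone. Let $G^{a,\omega}_t$ be $G_t^a$ with their terms omitted.

For the realized type, the omitted terms contribute at most $NL\max_i\|Y_i\|_F$ in absolute value to $M\sum_a\langle F^a,G^a_t\rangle$. The maximum is over $e^{O(d)}$ Gaussian vectors, so this contribution has expectation at most $CNJ$.

*Step 3 (change of measure).* Fix $\omega$. The joint density of the earlier candidates and $\mathbf y$ is a product of conditional Gaussian densities. On $\{t<\tau\}$, each factor has covariance between $\sigma^2I$ and $\kappa I$. It is therefore at most $(2\kappa^2)^{d/2}$ times the $\mathcal N(0,\kappa I)$ density.

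Make this replacement for the candidates in $I_\omega$ and for $\mathbf y$, at a total cost of $e^{CNJ}$, and drop the indicator. In the resulting process the replaced vectors can be drawn first. They determine every $F^a(R_\omega,\mathbf y)$. Given them, the other candidates, whitened by their current covariances, are still independent standard Gaussians. By (4), for $0<\lambda\le1/4$,

$$\mathbb E\Big[\mathbf 1_{t<\tau}\exp\Big(-\lambda M\sum_a\langle F^a(R_\omega,\mathbf y),G_t^{a,\omega}\rangle\Big)\Big]\le\exp\big(CNJ+2\lambda^2NnT\big).$$

*Step 4 (summing over types).* Let $X$ be $-M\sum_a\langle F^a,G_t^{a,\omega}\rangle$ at the realized type on $\{t<\tau\}$, and zero otherwise. Then $e^{\lambda X}$ is at most one plus the sum over types of the integrands above. Jensen's inequality gives $\mathbb EX\le CNJ/\lambda+2\lambda NnT$.

Take $\lambda=\sqrt{J/(nT)}$. This is $o(1)$, because $nT\ge M^2/d\ge c_1^2d^2$. Restoring the omitted terms and using (6), the expectation in the lemma is at least

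$$-\frac{CNb}{M^2}\sqrt{JnT}\;\ge\;-C\sqrt Q\;\frac{M\sqrt{L+b}}{d^2}\;N\beta d\;=\;-o(1)\,N\beta d.\qquad\square$$

### B.3 Leaving the Band

Consider the discounted correlation

$$\Psi_t=-(1+\beta)^{-t}\sum_a\langle\Theta^a_t,G^a_t\rangle,\qquad\Psi_0=0.$$

Since $W^{-1}=I-U+U^2W^{-1}$ and $\mathbb E\xi=0$, each developer contributes the following to $(1+\beta)^{t+1}\,\mathbb E[\Psi_{t+1}-\Psi_t\mid\mathcal F_t]$, with all expectations conditional on $\mathcal F_t$:

$$\mathbb E\langle\Theta^{1/2}U\Theta^{1/2},\xi\rangle-\mathbb E\langle\Theta^{1/2}U^2W^{-1}\Theta^{1/2},\xi\rangle+\langle D,G\rangle-\big\langle\Theta^{1/2}(\mathbb E[U^2W^{-1}]-\beta I)\Theta^{1/2},G\big\rangle.$$

We bound the four terms on $\{t<\tau\}$.

- The first is at least $(1/\kappa-o(1))\beta d$, by Lemma 1(a).
- The second has size at most $2\kappa\,\mathbb E[\|\xi\|\operatorname{tr}U^2]=o(1)\beta d$, by Lemma 1(b).
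- The third is controlled in expectation, after summing over developers, by Lemma 2.
- The fourth has expected size $o(1)\beta d$, by Lemma 1(c) and $\mathbb E\|G_t\|_F^2\le4KQd$.

If $p>1/2$, then (5) holds. Otherwise, for small $c$, summing over $t<T$ gives

$$\mathbb E\Psi_{\tau\wedge T}\ge\frac{N\beta d}{4\kappa}\sum_{t<T}(1+\beta)^{-t-1}\ge\frac{Nd}{8\kappa}.$$

For an upper bound, $\Theta_{t+1}\preceq\Theta_t/(1-\eta)$ implies $\|\Theta_{\tau\wedge T}\|_F\le2\kappa\sqrt d$. Optional stopping gives $\mathbb E\|G_{\tau\wedge T}\|_F^2\le4KQd$. Finally $\mathbb E(1+\beta)^{-2(\tau\wedge T)}\le p+e^{-Q}$. By Cauchy–Schwarz,

$$\mathbb E\Psi_{\tau\wedge T}\le4\kappa\sqrt{KQ}\;Nd\,\sqrt{p+e^{-Q}}.$$

Thus $p+e^{-Q}\ge1/(1024\kappa^4KQ)$, and the choice of $Q$ gives (5). This proves Theorem 1. □

## C Proof of Retention

Follow one developer. In this section $c$ and $C$ are absolute constants. Choose $\delta>0$ below a small absolute constant and with $2\delta\le1-1/\kappa$. Put

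$$\theta=\delta^2,\qquad\gamma=\sqrt h/d,\qquad\rho=\delta^2\gamma.$$

Then $1/d\le\gamma\le d^{-1/2}\le h^{-1/2}$. Since $h\ge\min\{L+b,d\}/4$, the hypothesis lets us assume $\gamma M\ge C_\delta d$ with $C_\delta$ as large as needed.

We use standard sub-exponential estimates (Vershynin, 2018). We also use a $1/4$-net of the sphere with at most $9^d$ points, on which the quadratic form of any symmetric matrix reaches half its norm in absolute value.

**Step 1 (finite storage).** In the finite-bit variant, replace a reference response $x$ by $y=\operatorname{round}(x+u)-u$, where $u$ is uniform on $[-\frac12,\frac12]^d$ and is read from the tape. Then $y-x$ is uniform on that cube and independent of $x$. Only the integer vector is stored.

While the covariance is at most $2I$, this vector has norm at most $C\sqrt d$ except with probability $e^{-3d}$. There are $e^{O(d)}$ such integer vectors, so $O(d)$ bits suffice. We analyze the rule with no storage cap and count an overflow as a failure. This adds at most $e^{-2d}$ per epoch.

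Let $\nu=1/12$ in this variant and $\nu=0$ for exact storage. In both cases the score is $-\theta x^\top Hx+\epsilon$, where

$$H=\frac\gamma h\sum_{i\le h}\big(y_iy_i^\top-(1+\nu)I\big).$$

**Step 2 (movement within an epoch).** Condition on an epoch starting at $\Sigma_*=I+V$ with $\|V\|\le\delta$. Slot $k$ samples from a covariance $\Sigma(k)$, admits $x_k$, and contributes $(x_kx_k^\top-\Sigma(k))/M$ to the update.

For the analysis, set $\Sigma(k)=\Sigma_*$ whenever the current covariance is farther than $\rho$ from $\Sigma_*$. This modification can occur only in an epoch of several rounds, which has fewer than $4d$ slots. Exponential moments on the net give $\|\sum_kx_kx_k^\top\|\le Cd$ except with probability $e^{-2d}$. On that event the covariance moves by at most $Cd/M\le\rho$, and no modification occurs. We work with the modified process, in which $\|\Sigma(k)-\Sigma_*\|\le\rho$ always holds.

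**Step 3 (one scored slot).** Fix a unit vector $v$ and condition on the past of a scored slot. Write $\Sigma=\Sigma(k)$, $\widetilde H=\Sigma^{1/2}H\Sigma^{1/2}$ and $\tilde v=\Sigma^{1/2}v$. For the two candidates put $\Delta=x^\top Hx-x'^\top Hx'$. The first wins with probability $\Phi(-\theta\Delta)$, where $\Phi$ is the normal distribution function. By symmetry,

$$g_k:=\mathbb E\langle x_k,v\rangle^2-v^\top\Sigma v=-\mathbb E\big[\langle x,v\rangle^2(2\Phi(\theta\Delta)-1)\big].$$

We use the two identities

$$2\Phi(u)-1=\frac2\pi\int_0^\infty\frac{\sin(ru)}{r}\,e^{-r^2/2}\,dr,$$

$$\mathbb E\big[\langle x,v\rangle^2e^{\mathrm i\alpha\Delta}\big]=\frac{\tilde v^\top(I-2\mathrm i\alpha\widetilde H)^{-1}\tilde v}{\det(I+4\alpha^2\widetilde H^2)^{1/2}}.$$

With $\theta'=\sqrt{8/\pi}\,\theta$ and $\alpha\sim\mathcal N(0,\theta^2)$, they give

$$g_k=-\theta'\;\mathbb E_\alpha\,\frac{\tilde v^\top\widetilde H(I+4\alpha^2\widetilde H^2)^{-1}\tilde v}{\det(I+4\alpha^2\widetilde H^2)^{1/2}}.$$

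Now $1-\det(I+4\alpha^2\widetilde H^2)^{-1/2}\le\sqrt2\,|\alpha|\,\|\widetilde H\|_F$, and $|\lambda-\lambda/(1+4\alpha^2\lambda^2)|\le|\alpha|\lambda^2$ for real $\lambda$. Therefore

$$\big|g_k+\theta'v^\top\Sigma H\Sigma v\big|\le C\theta^2\big(\|H\|_F\,|v^\top\Sigma H\Sigma v|+|H\Sigma v|^2\big), \tag{7}$$

$$|g_k|\le\theta'\,\tilde v^\top|\widetilde H|\,\tilde v\le\theta'\big(v^\top\Sigma H\Sigma v+C\gamma\big). \tag{8}$$

The last step uses $\widetilde H\succeq-C\gamma I$.

**Step 4 (averaging over the reference).** Put $q=\Sigma_*v$, so that $|\Sigma v-q|\le\rho$. Split

$$H=\frac\gamma h\sum_i\big(y_iy_i^\top-\Sigma(i)-\nu I\big)+\frac\gamma h\sum_i\big(\Sigma(i)-I\big).$$

The first sum consists of martingale differences, and the second term has norm at most $\gamma$. Orthogonality of the differences gives

$$\mathbb E\|H\|_F^2\le C,\qquad\mathbb E|Hq|^2\le C(1/d+\gamma^2)\le C\gamma,\qquad\mathbb E(q^\top Hq)^2\le C\gamma^2.$$

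The same split gives $\mathbb E\,q^\top Hq=\gamma(v^\top Vv+O(\delta^2))$. Replacing $\Sigma v$ by $q$ changes $v^\top\Sigma H\Sigma v$ and $|H\Sigma v|$ by at most $C\delta^2\gamma\|H\|_F$. So (7) yields

$$\mathbb E g_k=-\theta'\gamma\,\big(v^\top Vv+O(\delta^2)\big). \tag{9}$$

For fluctuations, (8) and $\rho^2\le1/d$ give

$$|g_k|\le C\gamma\Big(1+\frac1h\sum_i\big(\langle y_i,q\rangle^2+|y_i|^2/d\big)\Big).$$

The bracket has bounded sub-exponential norm. A block's total $\sum_k(\langle x_k,v\rangle^2-v^\top\Sigma(k)v)$ is the sum of the $h$ drifts $g_k$ and fewer than $4h$ martingale differences of bounded conditional sub-exponential norm. Its sub-exponential norm is thus at most $C(h\gamma+\sqrt h)\le C\sqrt h$.

**Step 5 (iterating).** Let an epoch have $j$ blocks. If $j>1$, they lie in one round and are conditionally independent. Put $\pi_0=\theta'\gamma hj/M\le1$. By (9), as long as $\|V_e\|\le\delta$, the deviations at successive epoch starts satisfy

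$$V_{e+1}=(1-\pi_0)V_e+B_e+Z_e,\qquad\|B_e\|\le C\delta^2\pi_0\le\delta\pi_0/2.$$

Here $Z_e$ is conditionally centered, and Step 4 gives the conditional bound

$$\mathbb E\exp(\lambda M\,v^\top Z_ev)\le\exp(C\lambda^2hj)\qquad\text{for }|\lambda|\le c/\sqrt h.$$

Set $Z_e=0$ from the first violation of $\|V_e\|\le\delta$ onward. Since $V_0=0$, a first violation at epoch $e$ requires $\|\sum_{f<e}(1-\pi_0)^{e-1-f}Z_f\|>\delta/2$. By the net, this has probability at most

$$2\cdot9^d\exp\Big(-\frac{\lambda M\delta}4+\frac{C\lambda^2M}{\theta'\gamma}\Big).$$

Take $\lambda=c\delta\theta\gamma$ with $c$ small, which is admissible because $\gamma\le h^{-1/2}$. The bound becomes $2\cdot9^d\exp(-c'\delta^4\gamma M)\le2e^{-2d}$.

If there is no violation, modification or overflow, then $\|\Sigma_t-I\|\le2\delta$, so $\Sigma_t$ is in the band. Each epoch fails with probability at most $4e^{-2d}$. A union bound over at most $t$ epochs and $N\le e^d$ developers proves Theorem 2. □

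## D Proof of Collapse

Put $\ell=wb$, $D=d(d+1)/2$ and $\varepsilon=d/(KM)$. In this section constants depend only on $K$, and $o(1)$ tends to zero with the constant $c$ in the hypotheses. Thus $\ell/d$, $d/M$ and $M\sqrt\ell/d^2$ are $o(1)$. We may assume $T\ge d^{\,C}$. Condition on the random tape.

**Step 1 (perturbing the start).** Draw each $\Theta_0^a=(\Sigma_0^a)^{-1}$ independently and uniformly from the operator-norm ball of radius $\delta=1/(CNndT^2)$ about $I$.

Along any fixed sequence of candidates, the perturbed and original loops make the same admissions. Their covariances differ by $(1-\eta)^t(\Sigma_0-I)$, and the original covariance is at least $(1-\eta)^tI$. They therefore agree within a factor $1\pm2\delta$ in the Loewner order.

The two laws of the candidates over $T$ rounds then have relative entropy at most $CNndT\delta^2$. By Pinsker's inequality they are within total variation $1/T$. It suffices to treat the perturbed loop.

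**Step 2 (reversing time).** Let $X_t$ denote a developer's candidates in round $t$. Write $p(\cdot\mid\Sigma)$ for the density of $n$ independent $\mathcal N(0,\Sigma)$ vectors, and put $q(\cdot\mid\Sigma)=p(\cdot\mid\Sigma/(1+\varepsilon))$.

With all candidates fixed, $\Sigma_0\mapsto\Sigma_T$ is affine and injective, with Jacobian $(1-\eta)^{DT}$. Inversion on symmetric matrices has Jacobian $\det\Sigma^{-(d+1)}$. The map $(\Theta_0^a)_a\mapsto(\Theta_T^a)_a$ therefore has Jacobian $\mathcal J$ given by

$$\log\mathcal J=\sum_a\sum_{t<T}\big[D\log(1-\eta)-(d+1)\log\det W^a_t\big].$$

Define

$$\Lambda=\log\mathcal J+\sum_a\sum_{t<T}\log\frac{q(X^a_t\mid\Sigma^a_{(t+w)\wedge T})}{p(X^a_t\mid\Sigma^a_t)}.$$

Let $v_D$ be the volume of the unit operator-norm ball. We claim that for every $f\ge0$,

$$\mathbb E\big[e^\Lambda f(\Theta_T)\big]\le(v_D\delta^D)^{-N}\int f(\Theta)\,d\Theta. \tag{10}$$

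Indeed, the factors $p$ cancel the density of the candidates, and $\mathcal J$ changes variables from $\Theta_0$ to $\Theta_T$. Each $\Sigma_s$ is now computed backwards from $\Sigma_T$ using (1). We enlarge the domain of integration by using $I$ inside $q$ whenever the result is not positive definite.

By the lifetime assumption, $\Sigma_{(t+w)\wedge T}$ depends only on $\Sigma_T$ and on candidates from rounds after $t$. Integrate out round $0$, then round $1$, and so on. Each factor $q$ integrates to one, which proves (10).

**Step 3 (splitting $\Lambda$ into rounds).** Telescope each $\log q(X_t\mid\cdot)$ from $\Sigma_t$ to $\Sigma_{(t+w)\wedge T}$, and collect the terms belonging to the update in round $s$. Let $B$ be the sum of $\Sigma_s^{-1/2}xx^\top\Sigma_s^{-1/2}$ over the developer's $k\le K\ell$ candidates from the preceding $w-1$ rounds. Then $\Lambda=\sum_{a,s}\Lambda^a_s$, where

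$$\begin{aligned}\Lambda_s={}&D\log(1-\eta)-\Big(d+1+\frac{n+k}2\Big)\log\det W+\frac{nd}2\log(1+\varepsilon)\\&-\frac\varepsilon2\operatorname{tr}A+\frac{1+\varepsilon}2\,\big\langle U-U^2W^{-1},\,A+B\big\rangle.\end{aligned}$$

Expectations in this step and the next are conditional on $\mathcal F_{(s-w+1)_+}$.

The matrix $B$ is built by repeatedly adding a fresh copy of $A$ and then whitening by the next covariance. Whitening multiplies the trace and the Frobenius norm by at most $(1-\eta)^{-1}$, and $(1-\eta)^{-w}\le2$. For a fixed $B'$, we have $\mathbb E\|B'+A\|_F^2=\|B'\|_F^2+2n\operatorname{tr}B'+nd(n+d+1)$. Hence

$$\mathbb E\operatorname{tr}B\le C\ell d,\qquad\mathbb E\|B-kI\|_F\le Cd\sqrt\ell. \tag{11}$$

Moreover $B$ is independent of the current vectors $z_i$.

**Step 4 (each round has positive mean).** We use $\log(1-\eta)\ge-\eta-\eta^2$ and the two bounds

$$\log\det W\le\operatorname{tr}U,\qquad\log\det W\le\operatorname{tr}U-\big(\tfrac12-\tfrac13\|U\|\big)\operatorname{tr}U^2.$$

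Apply the first to the coefficient $(n+k)/2$ and the second to $d+1$. This gives $\Lambda_s\ge I_1+I_2+I_3$, where

$$\begin{aligned}
I_1&=-D\eta-(d+1)\operatorname{tr}U+\tfrac12\langle U,A-nI\rangle+\tfrac12\langle U,B-kI\rangle,\\
I_2&=\tfrac{nd}2\log(1+\varepsilon)-\tfrac\varepsilon2\operatorname{tr}A+\tfrac\varepsilon2\langle U,A\rangle,\\
I_3&=(d+1)\big(\tfrac12-\tfrac13\|U\|\big)\operatorname{tr}U^2-\tfrac{1+\varepsilon}2\langle U^2W^{-1},A+B\rangle+\tfrac\varepsilon2\langle U,B\rangle-D\eta^2.
\end{aligned}$$

For $I_1$, put $r_i=|z_i|^2-d$. Expanding shows that the leading terms cancel exactly:

$$I_1=\frac1{2M}\sum_{i\in S}\Big(r_i^2-4r_i-2d+\sum_{j\ne i}\langle Y_i,Y_j\rangle+\langle Y_i,B-kI\rangle\Big).$$

By (4) and (11), the bracket has expected absolute value $O(d\sqrt\ell)$ for each $i\le n$. So $\mathbb EI_1\ge-Cbd\sqrt\ell/M=-o(1)\beta d^2$.

For $I_2$, we have $M\langle U,A\rangle\ge\sum_{i\in S}|z_i|^4-b\operatorname{tr}A$, whose mean is at least $(1-o(1))bd^2$. Thus

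$$\mathbb EI_2\ge-\frac{nd\varepsilon^2}4+(1-o(1))\frac{\varepsilon bd^2}{2M}=\Big(\frac1{4K}-o(1)\Big)\beta d^2.$$

For $I_3$, use $\langle U^2W^{-1},A\rangle\le\|A\|\operatorname{tr}U^2/(1-\eta)$. By Lemma 1(b), the first term of $I_3$ and the term containing $A$ together have mean at least $-o(1)\beta d^2$. By Lemma 1(b) and (11), $\mathbb E\langle U^2W^{-1},B\rangle\le C\beta\ell d$. Since $U\succeq-\eta I$, the last two terms have mean at least $-C\beta\ell d$. Hence $\mathbb EI_3\ge-o(1)\beta d^2$.

For small $c$, then, each $\Lambda_s^a$ has conditional mean at least $\mu:=\beta d^2/(8K)$.

**Step 5 (from volume to eigenvalues).** The formula in Step 3 and the bounds $W\succeq I/2$ and $M\le d^2$ give $\mathbb E(\Lambda^a_s)^2\le d^{O(1)}$. After their conditional means are subtracted, terms at least $w$ rounds apart are orthogonal. Chebyshev's inequality gives

$$\Pr(\Lambda<NT\mu/2)\le d^{O(1)}/T.$$

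Apply (10) to $f(\Theta)=\prod_a\max\{1,\|\Theta^a\|\}^{-2D}$, whose integral is at most $(2v_D)^N$. By Markov's inequality, with probability at least $1-1/T$,

$$2D\sum_a\log_+\|\Theta_T^a\|\ge\Lambda-N\log2-ND\log(1/\delta)-\log T.$$

When this holds and $\Lambda\ge NT\mu/2$, some developer has

$$\log_+\|\Theta^a_T\|\ge\frac{\beta T}{32K}-C(d+\log T)\ge\frac{\beta T}{64K},$$

using $\beta\ge d^{-3}$ and $T\ge d^{\,C}$. Since $\|\Theta_T^a\|=1/\lambda_{\min}(\Sigma_T^a)$, Step 1 completes the proof of Theorem 3. □
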